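\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{que}{Question}

\newcommand{\Ent}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\supp}{supp}

\title{Playing repeated games with hidden actions:\\ between constant and linear randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arthaud (2023) showed that when actions are observed, the entropy needed to play a Nash equilibrium of an $n$-round repeated game is either $O(1)$ or $\Omega(n)$. We determine how much of this gap remains when players see only a deterministic public signal that is \emph{rectangular}, meaning that the action profiles producing any given signal form a product set. For every finite game with such a signal, we characterize when $O(1)$ entropy suffices, and prove that otherwise every equilibrium uses $\Omega(\log^2 n)$. The bound is tight: for one two-player signal, an open set of payoffs needs $\Theta(\log^2 n)$.

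We then consider audit games, where hidden moves enter their owner's payoff separably and are revealed by public audits that cost the auditor nothing. If each player gets more than their minmax in some equilibrium, we find the required entropy up to a constant factor. It is $O(1)$, $\Theta(\log^2 n)$, or $\Theta(n^p\log^q n)$ with $p,q$ rational, and every rational $p\in(0,1]$ occurs. With two players these games have exactly four regimes: $O(1)$, $\Theta(\log^2 n)$, $\Theta(\sqrt{n\log n})$ and $\Theta(n)$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
This paper is about the randomness that players consume in an exact Nash equilibrium of a game repeated $n$ times. Replaying a mixed equilibrium of the stage game takes $\Theta(n)$ bits. Budinich and Fortnow~\cite{BF11} showed that nothing cheaper exists for matching pennies. Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU16} found other games in which equilibrium play uses $O(1)$ bits. Arthaud~\cite{Art23} then characterized the games that can be played with $O(1)$ entropy, and proved a 0--1 law: all other games need $\Omega(n)$.

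Arthaud works in two models. In one, the players observe each other's actions. In the other, they also observe the distributions from which the actions were drawn. We go in the opposite direction and hide part of the actions. This has two competing effects. A random choice that nobody has seen can be used again, which saves entropy. On the other hand, a hidden deviation can only be deterred by checking for it. If constant checking does too much harm, the checks must be unpredictable, which costs entropy. This raises three questions.

\begin{que}\label{q1} Which games have constant-entropy equilibria when some actions are hidden?\end{que}
\begin{que}\label{q2} Is there still a gap above $O(1)$, and how wide is it?\end{que}
\begin{que}\label{q3} Which growth rates occur above the gap?\end{que}

\subsection{Our results}
In our model, the set of action profiles is partitioned into product sets, called boxes. After each round the players learn which box was played. They learn nothing else, and in particular they are not told their payoffs. Observed actions are the case where every box is a point. Strategies may depend on a player's own hidden past actions, and we measure total entropy as in~\cite{HNU16,Art23}.

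Our first result answers Question~\ref{q1} in this model and gives the lower bound for Question~\ref{q2}. It makes no assumption on the payoffs or on the number of players.

\begin{thm}[Informal version of Theorem~\ref{thm:gap}]
A game with a rectangular signal has constant-entropy equilibria if and only if the players can share time among mixed profiles, each stable within a single box, so that everyone gets at least their minmax against randomization they cannot see. In every other such game, all equilibria use $\Omega(\log^2 n)$ entropy.
\end{thm}

With observed actions, the condition reduces to that of~\cite[Theorem~5.1]{Art23}. So the characterization extends to hidden actions. The linear lower bound does not, and its failure does not depend on ties between payoffs.

\begin{thm}[Informal version of Theorem~\ref{thm:open}]
For a certain two-player rectangular signal, there is a nonempty open set of payoff functions for which the required entropy is $\Theta(\log^2 n)$.
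\end{thm}

We answer Question~\ref{q3} for \emph{audit games} (Definition~\ref{def:audit}). In these games each player chooses a public move, a hidden move and a public audit. Audits reveal information about the other players' hidden moves and may hurt those players, but cost the auditor nothing. The gain from changing one's hidden move does not depend on the others' hidden moves or audits. We also assume that each player gets more than their minmax in some equilibrium of some repetition of the game. This is implied by the hypothesis of the folk theorem of Beno\^it and Krishna~\cite{BK87}.

\begin{thm}[Informal version of Theorems~\ref{thm:audit} and~\ref{thm:every}]
In such an audit game the required entropy is $O(1)$, $\Theta(\log^2 n)$, or $\Theta(n^p\log^q n)$, where $p\in(0,1]$ and $q$ are rational numbers given by finitely many linear programs. Every rational $p\in(0,1]$ occurs for some number of players.
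\end{thm}

\paragraph{Two-player games}
With two players the classification leaves four regimes (Theorem~\ref{thm:two}). All four appear in a single $8\times 8$ game as one parameter varies (Proposition~\ref{prop:family}).

\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:two}, \ref{sec:audit} and~\ref{sec:general} state the results for two players, for audit games and for all rectangular signals. Appendices~\ref{app:tech} and~\ref{app:tools} contain the common tools, and Appendices~\ref{app:two}--\ref{app:general} prove the results in the order stated. Appendix~\ref{app:general} uses only the common tools, Appendix~\ref{app:audit} also uses Theorem~\ref{thm:gap}, and Appendix~\ref{app:two} uses Theorems~\ref{thm:audit} and~\ref{thm:gap}.

\subsection{Our techniques: the entropy of random checks}
The rate $\log^2 n$ has a simple source. With $\tau$ rounds left, no punishment exceeds $O(\tau)$. A profitable hidden deviation must therefore be detected with probability $\Omega(1/\tau)$. If the check that detects it is usually not made, the signal of that round has entropy $\Omega((\log\tau)/\tau)$. These terms sum to $\Omega(\log^2 n)$. To make this a proof, we show that when our condition fails, such rounds make up a constant fraction of every long enough final segment of the game.

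Polynomial rates appear when a player has less than $\Omega(\tau)$ to lose. Suppose that the entropy budget is $H$, that player $i$ stands to lose $C_i$, and that catching $i$ at a profile $s$ takes $d$ simultaneous surprise audits. Some audit must then have probability about $C_i^{-1/d}$ or more. So the number of times $s$ can be played is at most about
\begin{equation}\label{eq:heur}
\frac{H}{\log H}\,C_i^{1/d}.
\end{equation}
In turn, $C_i$ is limited by $H$ and by how often the profiles that favor $i$ can be played. Those profiles may require checks on other players. The exponent comes from the largest solution of this system of inequalities.

For the upper bound, we build up the quantities $C_i$ together, backwards from the end of the game, in stages of geometrically increasing length. The difficulty in the lower bound is that players can store randomness in hidden actions. After an unlikely history they may have much more than $H$ bits left, so~\eqref{eq:heur} need not hold there. We control these histories with an exponential tail bound, and use a pigeonhole argument to find a level of unlikelihood at which the system closes.

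\subsection{Further related work}
\paragraph{Bounded entropy}
Neyman and Okada~\cite{NO00} and Gossner and Vieille~\cite{GV02} determine what a player with little entropy can guarantee in a zero-sum game. Gossner and Tomala~\cite{GT07} use entropy to study punishments under imperfect monitoring. Charging the unpredictability of each round to a total budget is their method. Our equilibria end with a reward phase, as in~\cite{BK87}. From~\cite{Art23} we take the use of cheap punishments before that phase, the scheduling of real convex combinations, and the separate treatment of players who cannot be rewarded. We know of no earlier work on the entropy of exact equilibria of general-sum games with hidden actions.

\paragraph{Imperfect and costly monitoring}
Undetectable deviations and rare random checks are central to Lehrer's work on undiscounted games~\cite{Leh90,Leh92}. Random inspection also drives the results on costly observation in~\cite{MMS08,LS18}. These papers describe equilibrium payoffs, and~\cite{HT16,SW23} quantify how payoffs and incentives depend on patience. None of them bounds the randomness used. Our reduction to public histories is the rectangle property from communication complexity, and is analogous to the treatment of product structures in~\cite{FL94}. The proof of Theorem~\ref{thm:open} uses a recursion on continuation payoffs in the style of~\cite{APS90}.

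\section{Preliminaries}\label{sec:prelim}
A game $G$ has players $A=\{1,\dots,m\}$ with $m\ge2$, finite action sets $S_i$, and payoffs $u_i\colon S\to\R$, where $S=\prod_i S_i$. Payoffs extend linearly to distributions on $S$. A \emph{mixed profile} is a product distribution. In the general proofs we rescale so that $u_i(S)\subseteq[0,1]$. Logarithms are in base $2$, $\Ent$ is Shannon entropy, and $h_2$ is the binary entropy function. Constants in asymptotic notation may depend on the game.

\begin{defi}
A \textbf{box} is a nonempty set $R=\prod_i R_i$ with $R_i\subseteq S_i$. A \textbf{rectangular signal} is a partition of $S$ into boxes. We write $\varphi(s)$ for the part containing $s$.
\end{defi}

Every game below comes with a rectangular signal, and from now on ``box'' means a part of that partition. In the repeated game $G^n$, player $i$ maximizes their expected total payoff $U_i$. A strategy $\sigma_i$ assigns a distribution on $S_i$ to each history $h=(s^1,\dots,s^t)$. It may depend only on the \emph{public history} $(\varphi(s^1),\dots,\varphi(s^t))$ and on $s_i^1,\dots,s_i^t$. It is \emph{public} if it depends only on the former. Equilibrium always means exact Nash equilibrium.

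\begin{defi}[\cite{HNU16,Art23}]
Write $h_t$ for the first $t$ rounds of $h$. The \textbf{entropy} of a profile $\sigma$ of $G^n$ is $\sum_i\Ent_i(\sigma)$, where
\[
\Ent_i(\sigma)=\max_{h\in S^{n-1}}\sum_{t=0}^{n-1}\Ent(\sigma_i(h_t)).
\]
We let $H_G(n)$ be the infimum of the entropy over all equilibria of $G^n$.
\end{defi}

Repeating a stage equilibrium shows that $H_G(n)=O(n)$.

\begin{defi}
The \textbf{minmax} of $i$ is $\tilde v_i=\min_{\alpha_{-i}}\max_{s_i}u_i(s_i,\alpha_{-i})$, where $\alpha_{-i}$ ranges over mixed profiles of the other players. Such a profile is \textbf{invisible to $i$} if, for every $s_i$, the map $\varphi(s_i,\cdot)$ is constant on its support. The \textbf{invisible minmax} $\hat v_i$ is the same minimum taken over invisible profiles.
\end{defi}

The invisible profiles form a compact set containing the pure ones. With observed actions, $\hat v_i$ is the pure minmax of~\cite{Art23}.

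\begin{defi}
Player $i$ is \textbf{rewardable} if $U_i(\sigma)>k\tilde v_i$ for some $k$ and some equilibrium $\sigma$ of $G^k$. Let $A_1$ be the set of rewardable players and $A_0=A\setminus A_1$. The game is \textbf{rewardable} if $A_1=A$.
\end{defi}

\subsection{Audit model}
\begin{defi}\label{def:audit}
In an \textbf{audit game}, $S_i=M_i\times Z_i\times X_i$. An action $s_i=(a_i,z_i,x_i)$ consists of a public move, a hidden move and an audit. For some functions $\psi_i$, the signal consists of $a$, $x$ and the values $\psi_i(z_i,x_{-i})$ for $i\in A$. Payoffs have the form
\[
u_i(s)=e_i(a,z_i)+e_i'(a,z_{-i},x_{-i}).
\]
\end{defi}

This signal is rectangular. Every game with observed actions is an audit game, with all $Z_i$ and $X_i$ singletons.

\begin{defi}
Let $s=(a,z,x)$. For each $z_i'$ with $e_i(a,z_i')>e_i(a,z_i)$, take the least Hamming distance from $x_{-i}$ to a profile $x_{-i}'$ with $\psi_i(z_i',x_{-i}')\ne\psi_i(z_i,x_{-i}')$, or $\infty$ if there is none. The \textbf{depth} $d_i(s)$ is the largest of these distances, or $0$ if there is no such $z_i'$. For a distribution $\gamma$ on $S$, let $d_i(\gamma)=\max_{s\in\supp\gamma}d_i(s)$.
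\end{defi}

Thus $d_i(s)$ counts the players who must change their audits to expose the best-concealed profitable deviation of $i$. We also write
\[
\Pol=\{\gamma\in\Delta(S): u(\gamma)\ge\hat v\},\qquad J(\gamma)=\{i: u_i(\gamma)>\hat v_i\},
\]
where $\Delta(S)$ is the set of all distributions on $S$. Let $\Gamma$ be the set of vertices of the polytope $\Pol$. Both may be empty.

\section{Two-player games}\label{sec:two}
With two players, every depth is $0$, $1$ or $\infty$. The results of this section are proved in Appendix~\ref{app:two}.

\begin{thm}\label{thm:two}
Let $G$ be a rewardable two-player audit game. Then $H_G(n)$ is given by the first line that applies:
\[
H_G(n)=\begin{cases}
O(1)&\text{if some $\gamma\in\Pol$ has both depths zero,}\\
\Theta(\log^2 n)&\text{if some $\gamma\in\Pol$ has finite depths and $u(\gamma)\ne\hat v$,}\\
\Theta(\sqrt{n\log n})&\text{if some $\gamma\in\Pol$ has finite depths,}\\
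\Theta(n)&\text{otherwise.}
\end{cases}
\]
\end{thm}

\paragraph{One game with all four regimes}
Fix a stake $\omega>0$. In the game $G_\omega$, player $i$ shows a coin $a_i\in\{-1,1\}$, secretly works or shirks ($z_i=1$ or $0$), and audits the opponent $j$ or not ($x_i=1$ or $0$). An audit reveals the opponent's effort, so $\psi_i(z_i,x_j)=z_ix_j$. The payoffs are
\[
u_i=(-1)^i\omega\,a_1a_2-z_i+2z_j-x_j.
\]
Work costs $1$ and gives the opponent $2$. Being audited costs $1$.

\begin{prop}\label{prop:family}
$H_{G_\omega}(n)$ is $O(1)$ for $\omega\le1$, $\Theta(\log^2 n)$ for $1<\omega<2$, $\Theta(\sqrt{n\log n})$ for $\omega=2$, and $\Theta(n)$ for $\omega>2$.
\end{prop}

\paragraph{Perturbing the payoffs}
In an audit game the auditor is exactly indifferent about auditing. The rate $\log^2 n$ does not depend on this.

\begin{thm}\label{thm:open}
There are two finite action sets, a rectangular signal and a nonempty open set of payoff functions in $\R^S\times\R^S$ such that each of the resulting games has $H_G(n)=\Theta(\log^2 n)$.
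\end{thm}

\section{Audit games}\label{sec:audit}
The following program is the system described after~\eqref{eq:heur}, in logarithms to the base $H/\log H$. The number $1+\xi$ stands for the budget $H$ itself.

\begin{defi}
Suppose that every $\gamma\in\Gamma$ has some nonzero depth. For $c\in\R^m$ let
\[
f_\gamma(c)=1+\min_{j:\,d_j(\gamma)\ge1}\frac{c_j}{d_j(\gamma)},
\]
where $1/\infty=0$. For $\xi\in[0,1]$, call $c$ \textbf{$\xi$-admissible} if, for all $i$,
\[
1\le c_i\le\max\bigl(\{1+\xi\}\cup\{f_\gamma(c):\gamma\in\Gamma,\ i\in J(\gamma)\}\bigr).
\]
Let $\nu(\xi)$ be the supremum of $\max(\{1+\xi\}\cup\{f_\gamma(c):\gamma\in\Gamma\})$ over $\xi$-admissible $c$.
\end{defi}

Both of the following theorems are proved in Appendix~\ref{app:audit}.

\begin{thm}\label{thm:audit}
Let $G$ be a rewardable audit game.
\begin{enumerate}
\item[(i)] If some $\gamma\in\Pol$ has all depths zero, then $H_G(n)=O(1)$.
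\item[(ii)] Otherwise, if some $\gamma\in\Pol$ has $d_i(\gamma)\le1$ for $i\in J(\gamma)$ and $d_i(\gamma)=0$ for $i\notin J(\gamma)$, then $H_G(n)=\Theta(\log^2 n)$.
\item[(iii)] Otherwise, there are rationals $\nu_0\ge1$ and $\nu_1$ with $\nu(\xi)=\nu_0+\nu_1\xi$ for all small $\xi\ge0$, and
\[
H_G(n)=\Theta\bigl(n^{1/\nu_0}(\log n)^{1-\nu_1/\nu_0}\bigr).
\]
\end{enumerate}
\end{thm}

These games therefore have a second gap: a rate above $\log^2 n$ is at least a positive power of $n$. That power can be any rational number up to $1$.

\begin{thm}\label{thm:every}
For every rational $p\in(0,1]$ there are a rational $q$ and a rewardable audit game with integer payoffs such that $H_G(n)=\Theta(n^p\log^q n)$.
\end{thm}

\section{General case}\label{sec:general}
We now drop all assumptions on the payoffs. The part played in~\cite{Art23} by pure profiles is taken by the following mixed profiles.

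\begin{defi}
A mixed profile $\alpha$ is \textbf{stable} if it is supported in a single box $R$, no $i\in A_1$ gains by switching to an action in $R_i$, and no $i\in A_0$ gains by switching to any action in $S_i$.
\end{defi}

\begin{thm}\label{thm:gap}
Let $G$ be a finite game with a rectangular signal. If some convex combination of the payoff vectors of stable profiles is at least $\hat v$ in every coordinate, then $H_G(n)=O(1)$. Otherwise $H_G(n)=\Omega(\log^2 n)$.
\end{thm}

The proof is in Appendix~\ref{app:general}. By Theorem~\ref{thm:open}, the order $\log^2 n$ cannot be raised, even if a set of payoffs of measure zero is excluded. As in~\cite[Theorem~5.1]{Art23}, the condition refers through $A_1$ to repetitions of unbounded length, so we do not claim that it is decidable. Whether a gap exists for noisy or non-rectangular signals is left open.

\newpage
\appendix
\section{Technical lemmas}\label{app:tech}
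\begin{lmm}\label{lem:ent}
Let $p$ be a distribution on a finite set and $0<\varepsilon\le1/2$. If an outcome $R$ has $p(R)\le1-\varepsilon$, then $\Ent(p)\ge p(R)h_2(\varepsilon)$. If all outcomes do, then $\Ent(p)\ge h_2(\varepsilon)$.
\end{lmm}
\begin{proof}
If $1/2\le p(R)\le1-\varepsilon$, then $\Ent(p)\ge h_2(p(R))\ge h_2(\varepsilon)$. An outcome with $p(R)<1/2$ contributes at least $p(R)$ to $\Ent(p)$. Both claims follow, since $h_2\le1$.
\end{proof}

The next lemma is a form of the scheduling lemma of~\cite{Art23}.

\begin{lmm}\label{lem:sched}
Let $p=\sum_{l=1}^r\gamma_lp^l$ be a convex combination of vectors in $[0,1]^m$. There is a sequence of any prescribed length, with terms among the $p^l$, whose last $k$ terms sum to at least $kp_i-r$ in coordinate $i$, for all $k$ and $i$.
\end{lmm}
\begin{proof}
Build the sequence from its end. After $k$ terms, the deficit of $l$ is $k\gamma_l$ minus the number of uses of $p^l$. The deficits sum to zero, so we can always use an index with nonnegative deficit. Then no deficit falls below $-1$, and the positive deficits sum to at most $r$.
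\end{proof}

\begin{lmm}[Hoffman~\cite{Hof52}]\label{lem:hoff}
For every real matrix $M$ there is a constant $K$ with the following property. If $\Delta\ge0$ and all entries of $Mx$ are at least $-\Delta$, then some $x'$ has $Mx'\ge0$ and $\|x-x'\|_1\le K\Delta$.
\end{lmm}

\section{Playing with hidden actions proofs}\label{app:tools}
\subsection{Reduction to public histories}
Fix a strategy $\sigma_j$ and a public history $y=(R^1,\dots,R^t)$. Give each sequence $(s_j^1,\dots,s_j^t)\in R_j^1\times\dots\times R_j^t$ a weight: the product of the probabilities that $\sigma_j$ assigns to its successive actions along $y$. Let $w_j(y)\le1$ be the total weight. If $w_j(y)>0$, let $\alpha_j^y$ be the weighted average of the distributions that $\sigma_j$ uses after these sequences. Otherwise choose $\alpha_j^y$ arbitrarily. These objects depend only on $\sigma_j$, and
\begin{equation}\label{eq:w}
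w_j(y\cdot R)=w_j(y)\,\alpha_j^y(R_j).
\end{equation}
Given a profile $\sigma$, put $V_i(y)=0$ when $y$ has length $n$, and otherwise
\[
Q_i(y,s_i)=\E_{s_{-i}\sim\alpha_{-i}^y}\bigl[u_i(s)+V_i(y\cdot\varphi(s))\bigr],\qquad V_i(y)=\max_{s_i}Q_i(y,s_i).
\]
A public history is \emph{on path} if it has positive probability. We write $\tau=\tau(y)$ for the number of rounds that remain after $y$.

\begin{lmm}\label{lem:public}
\begin{enumerate}
\item[(a)] The probability of $y$ is $\prod_jw_j(y)$. Given $y$, the next actions are independent with laws $\alpha_j^y$.
\item[(b)] $\sigma$ is an equilibrium if and only if, for all $i$ and all on-path $y$, every action in $\supp\alpha_i^y$ maximizes $Q_i(y,\cdot)$. In that case, for on-path $y$, the public profile $y'\mapsto\alpha^{y\cdot y'}$ is an equilibrium of $G^\tau$ with payoffs $V_i(y)$.
\item[(c)] Always $\tau\tilde v_i\le V_i(y)\le\tau$. In an equilibrium, each $i\in A_0$ best responds in $\alpha^y$ at every on-path $y$.
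\end{enumerate}
\end{lmm}
\begin{proof}
(a) The action histories that produce $y$ form a product set over the players. The probability of each is the product of the players' weights.

(b) By (a), whatever strategy $i$ uses against $\sigma_{-i}$, the difference $V_i(\emptyset)-U_i$ is the expected sum over rounds of $V_i(y)-Q_i(y,s_i)$. These terms are nonnegative, and some public strategy makes them all zero. This gives the criterion, which passes to on-path continuations.

(c) A best response in each round earns at least $\tilde v_i$, which gives the lower bound. For $i\in A_0$, part (b) then gives $V_i(y)=\tau\tilde v_i$ at all on-path $y$, so $u_i(\alpha^y)=\tilde v_i$. Since $V_i(y)\ge u_i(s_i,\alpha^y_{-i})+(\tau-1)\tilde v_i$, no action $s_i$ earns more.
\end{proof}

\subsection{Tools for sufficient conditions}
\begin{lmm}\label{lem:end}
For every $D\ge1$ there are $k=O(D)$ and an equilibrium $\rho$ of $G^k$ with $U_i(\rho)\ge k\tilde v_i+D$ for all $i\in A_1$.
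\end{lmm}
\begin{proof}
Playing equilibria one after another, each ignoring the earlier ones, gives an equilibrium. For each $i\in A_1$, include $O(D)$ copies of one that rewards $i$. By Lemma~\ref{lem:public}(c), the other copies pay $i$ at least $\tilde v_i$ per round.
\end{proof}

Let $\beta^1,\dots,\beta^T$ be mixed profiles and let $\rho$ be an equilibrium of $G^k$. A box $R$ \emph{accuses} $i$ in round $t$ if $R_i\cap\supp\beta_i^t=\emptyset$. Let $\pi_i^t(s_i)$ be the probability that $\varphi(s)$ accuses $i$ in round $t$ when $s_{-i}\sim\beta_{-i}^t$. Put
\[
D_i^t=\sum_{t'>t}\bigl(u_i(\beta^{t'})-\hat v_i\bigr)+U_i(\rho)-k\tilde v_i.
\]

\begin{lmm}\label{lem:trigger}
Suppose that, for all $t$, $i$ and $s_i$,
\begin{equation}\label{eq:ic}
u_i(s_i,\beta_{-i}^t)-u_i(\beta^t)\le\pi_i^t(s_i)\,D_i^t.
\end{equation}
Then $G^{T+k}$ has an equilibrium with payoffs $\sum_tu(\beta^t)+U(\rho)$ and entropy at most $O(k+1)+\sum_t\Ent(\beta^t)$. If each $\beta^t$ is supported in a single box, the last sum can be taken over distinct profiles only.
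\end{lmm}
\begin{proof}
Play $\beta^1,\dots,\beta^T$ and then $\rho$, unless someone is accused in the first $T$ rounds. At the first accusation, let $i$ be the least accused player. From then on $i$ plays a fixed action. The others draw actions once from an invisible profile attaining $\hat v_i$, and repeat them through round $T$. In the last $k$ rounds they hold $i$ to $\tilde v_i$ with fresh randomness. The entropy is as claimed.

Suppose that everyone except possibly $i$ complies. Then only $i$ can be accused. While the punishers repeat their actions, every signal $R$ has their whole support inside $R_{-i}$, by invisibility. So $\alpha_{-i}^y$ remains the invisible profile. An accusation in round $t$ therefore leaves $i$ at most $(T-t)\hat v_i+k\tilde v_i$, which is $D_i^t$ less than the prescribed continuation. By~\eqref{eq:ic} and backward induction, $i$ cannot improve on the prescribed payoff.

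For the last claim, let each player draw an action the first time a profile occurs, and repeat it at later occurrences. A signal that accuses nobody meets the box containing $\supp\beta^t$, so it equals that box. It thus reveals nothing about the draws, and $\alpha_j^y=\beta_j^t$ as before.
\end{proof}

\subsection{Tools for necessary conditions}
For a mixed profile $\alpha$, let $\ell(\alpha)$ be the entropy of $\varphi(s)$ when $s\sim\alpha$. Let $I_j(y)=\log(1/w_j(y))$. It is nonnegative and does not decrease as $y$ grows. By~\eqref{eq:w}:
\begin{itemize}
\item if $\alpha^y$ is played at $y$, the expected increase of $\sum_jI_j$ is $\ell(\alpha^y)$;
\item if $(s_i,\alpha_{-i}^y)$ is played, the expected increase of $\sum_{j\ne i}I_j$ is $\ell(s_i,\alpha_{-i}^y)$.
\end{itemize}
Let $Y$ be the public history of all $n$ rounds.

\begin{lmm}\label{lem:budget}
Suppose that $j$ uses $\sigma_j$ and the others use arbitrary strategies. Then $\E I_j(Y)\le\Ent_j(\sigma)$. Moreover, for $n\ge\max(4,2|S|)$ and any $H'$,
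\[
\E\,(I_j(Y)-H')^+\le2\log n\cdot2^{(6\Ent_j(\sigma)-H')/\log n}.
\]
\end{lmm}
\begin{proof}
In round $t$, let $E_t$ be the entropy of the distribution used by $\sigma_j$, and let $p_t$ be the probability it gave to the action taken. Then $w_j(Y)\ge\prod_tp_t$, and $\sum_tE_t\le\Ent_j(\sigma)$ on every history. The conditional mean of $\log(1/p_t)$ is $E_t$, which proves the first claim.

Let $\theta=1/\log n\le1/2$. If $p\ge n^{-4}$ then $p^{-\theta}\le1+4\theta\log(1/p)$, because $2^x\le1+4x$ on $[0,4]$. If $p<n^{-4}$ then $p^{1-\theta}\le n^{-2}$. So the conditional mean of $p_t^{-\theta}$ is at most $\exp(4\theta E_t+|S|n^{-2})$. Dividing by these factors and multiplying over rounds gives a supermartingale. Hence
\[
\E\,2^{\theta I_j(Y)}\le\exp\bigl(4\theta\Ent_j(\sigma)+|S|/n\bigr)\le2^{6\theta\Ent_j(\sigma)+1}.
\]
Conclude with $x^+\le2^{\theta x}/\theta$.
\end{proof}

When $w_j(y)>0$, let $\Lambda_j(y)$ be the maximum of $\E[I_j(Y)-I_j(y)]$ when play starts at $y$, player $j$ follows $\alpha_j$, and the others use any public strategies. For any fixed $t$, the others could follow $\sigma$ for $t$ rounds and then switch to maximizing strategies. So Lemma~\ref{lem:budget} gives, under $\sigma$,
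\begin{equation}\label{eq:lambda}
\E\,\Lambda_j(Y_t)\le\Ent_j(\sigma).
\end{equation}

\begin{lmm}\label{lem:guar}
Suppose that $w_j(y)>0$ for all $j\ne i$. For every $\eta\in(0,1]$,
\[
V_i(y)\ge\tau(\hat v_i-\eta)-\frac{|S|}{\eta}\sum_{j\ne i}\Lambda_j(y).
\]
In an audit game, $V_i(y)\ge\tau\hat v_i-|S|\sum_{j\ne i}\Lambda_j(y)$.
\end{lmm}
\begin{proof}
For a mixed profile $\alpha_{-i}$ put $L=\sum_{s_i}\ell(s_i,\alpha_{-i})$. We claim that a best response to $\alpha_{-i}$ earns at least $\hat v_i-L$. We may assume $L<1$. For each $s_i$ take a most likely value of $\varphi(s_i,\cdot)$. Its probability $p$ satisfies $1-p\le\log(1/p)\le\ell(s_i,\alpha_{-i})$. The profiles $s_{-i}$ that give the chosen value for every $s_i$ thus form a product set of probability at least $1-L$. Conditioning on this set gives an invisible mixed profile within total variation distance $L$ of $\alpha_{-i}$. This proves the claim.

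Let $i$ play uniformly at random with probability $\eta$ in each round, and best respond otherwise. The round pays at least $\hat v_i-\eta-L$, and the expected increase of $\sum_{j\ne i}I_j$ is at least $\eta L/|S|$. Summing over rounds gives the first bound.

In an audit game, $\ell(s_i,\alpha_{-i})$ depends on $s_i$ only through $x_i$, and $u_i$ does not depend on $x_i$. So $i$ can best respond while choosing $x_i$ uniformly. The round pays at least $\hat v_i-L$, and the expected increase is $L/|S_i|$.
\end{proof}

\section{Two-player games proofs}\label{app:two}
\subsection{The four regimes}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
The first line is Theorem~\ref{thm:audit}(i).

For the second, say $1\in J(\gamma)$. If $d_2(\gamma)=0$, case (ii) of Theorem~\ref{thm:audit} applies. Otherwise take $s\in\supp\gamma$ with $d_2(s)=1$. Form $s'$ by replacing $z_2$ with a maximizer of $e_2(a,\cdot)$. Then $u_2(s')>u_2(s)$, $d_1(s')=d_1(s)$ and $d_2(s')=0$. Moving a little mass from $s$ to $s'$ puts both players in $J$, so case (ii) applies again.

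In the last two lines we are in case (iii). Every vertex with $J(\gamma)\ne\emptyset$ has an infinite depth, and so has $f_\gamma=1$. The admissible set is therefore $[1,1+\xi]^2$. If some $\gamma\in\Pol$ has finite depths, so does some vertex, and $\nu(\xi)=2+\xi$. Otherwise $\nu(\xi)=1+\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
The minmax is $-1$. Uniform coins with no work and no audits form a stage equilibrium paying $0$, so the game is rewardable. An invisible profile has a fixed coin, so $\hat v_i=\omega-1$. The depth $d_i$ is $1$ if $z_i>x_j$ and $0$ otherwise.

The sum $u_1+u_2=(z_1-x_2)+(z_2-x_1)$ is always at most $2$, and is at most $0$ when both depths vanish. Give equal weight to $a_1a_2=1$ and $a_1a_2=-1$, with no audits. The payoffs are $(0,0)$ if both players shirk and $(1,1)$ if both work. The four ranges of $\omega$ therefore match the four lines of Theorem~\ref{thm:two}.
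\end{proof}

\subsection{An open set of payoffs}
\begin{proof}[Proof of Theorem~\ref{thm:open}]
Extend $G_{3/2}$ by giving each player two more public moves: a bit $b_i\in\{0,1\}$ and a gift $g_i\in\{-7,\dots,7\}$. Let
\[
u_i^*=100\bigl((-1)^i\tfrac32a_1a_2-z_i+2z_j-x_j\bigr)+g_j+b_1b_2.
\]
Let $u$ be any payoff function within $0.1$ of $u^*$ in every entry. Two payoffs of a player differ by less than $1000$. All distances below are in the maximum norm.

\emph{Lower bound.} An invisible profile has a fixed coin, so $\hat v_i\ge42.9$. In a stable profile an unaudited player shirks, so $u_1+u_2\le16.2$. Theorem~\ref{thm:gap} gives $H_G(n)=\Omega(\log^2n)$.

\emph{Rewards and punishments.} Let $\rho$ be a stage equilibrium of the game restricted to $b_1=b_2=1$. Changing $b_i$ to $0$ loses at least $0.8$, so $\rho$ is an equilibrium of the full stage game. It pays each player at least $-106.1$, which shirking with a uniform coin guarantees. Player $j$ punishes by choosing $b_j=z_j=0$, $g_j=-7$ and $x_j=1$. This holds $i$ to at most $50$ with a fixed coin, and to at most $-106.9$ with a uniform coin. So over $t+t_0$ rounds, $t_0$ bits suffice to hold $i$ to $\Pi_t=50t-106.9\,t_0$.

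Let $t_1=10^4$ and $t_0=2\cdot10^6$. For $t\ge0$, let $p^t$ be the value of $u^*$ at the following profile: $a=(1,(-1)^t)$, $b=z=(1,1)$, zero gifts, and $x=(1,1)$ if $t<t_1$ or $x=(0,0)$ if $t\ge t_1$. Let $o^t=t_0u(\rho)+\sum_{t'<t}p^{t'}$. The coin terms alternate in sign, so every vector $U$ within $t+1$ of $o^t$ satisfies
\begin{equation}\label{eq:margin}
U_i-\Pi_t\ge0.8t_0+51t-150-100t_1-(t+1)\ge50t+1000.
\end{equation}
Let $H_t=8t_0+\sum_{t_1\le t'<t}h_2(25/t')$, which is $O(\log^2t)$. Call a vector \emph{$t$-available} if it is the payoff of an equilibrium of $G^{t_0+t}$ in which each player has entropy at most $H_t$. The upper bound follows from this claim:
\begin{quote}
Every point within $t$ of $o^t$ is within $1$ of a $t$-available vector.
\end{quote}
For $t=0$, repeat $\rho$. Each player has $240<2^8$ actions, so the entropy bound holds. Now assume the claim for $t$, and let $p$ be within $t+1$ of $o^{t+1}$. We add a first round with $a,b,z$ as in $p^t$. A player whom the signal shows to have deviated is held to $\Pi_t$ and plays a fixed action. If both are shown to have deviated, both play fixed actions.

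\emph{Case $t<t_1$.} Some $t$-available $U$ is within $2$ of $p-p^t$ and within $t+1$ of $o^t$. Choose gifts so that $U+p^t+(g_2,g_1)$ is within $1/2$ of $p$. Prescribe that both players audit, and continue with the equilibrium paying $U$. Every deviation is seen, and is unprofitable by~\eqref{eq:margin}. The payoff is within $0.6$ of $p$.

\emph{Case $t\ge t_1$.} Apply the claim to the point closest to $p-p^t$ among those within $t-5$ of $o^t$. This gives a $t$-available $U^{00}$ within $t-4$ of $o^t$ and within $7$ of $p-p^t$. Choose gifts so that $U^{00}+p^t+(g_2,g_1)$ is within $1/2$ of $p$. Let $\zeta_i=1$ if $U_i^{00}\le o_i^t$, and $\zeta_i=-1$ otherwise. The three points
\[
U^{00}-(3\zeta_1,0),\qquad U^{00}-(0,3\zeta_2),\qquad U^{00}+\tfrac t5(\zeta_1,\zeta_2)
\]
are within $t$ of $o^t$. Choose $t$-available vectors $U^{10},U^{01},U^{11}$ within $1$ of them, in this order. If no deviation is seen, continue with the equilibrium paying $U^{x_1x_2}$.

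Consider the total gain to $i$ from auditing. It is $-\zeta_i\delta$ when $x_j=0$ and $\zeta_i\delta'$ when $x_j=1$, for some $\delta\in[1.8,4.2]$ and some $\delta'$ within $2.2$ of $t/5$. Let $j$ audit with probability $\varepsilon_j=\delta/(\delta+\delta')$. Then $i$ is exactly indifferent about auditing, and $5/t\le\varepsilon_j\le25/t$.

Fix either value of $x_i$. Changing a public move is unprofitable by~\eqref{eq:margin}. Shirking gains at most $100.2$ and loses at least $\varepsilon_j\cdot50t\ge250$ in expectation. So we have an equilibrium, and each player has entropy at most $H_{t+1}$.

By indifference, we may compute the payoff of $i$ with $x_i=0$. When $x_j=0$ it is within $0.6$ of $p_i$. Changing $x_j$ to $1$ moves it by at most $101.2$. The expected payoff is thus within $0.6+101.2\cdot25/t_1<1$ of $p_i$. This proves the claim.
\end{proof}

\section{Audit games proofs}\label{app:audit}
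In Subsections~\ref{sub:first}--\ref{sub:lower}, $G$ is a rewardable audit game and $n$ is large. Together they prove Theorem~\ref{thm:audit}.

\subsection{Constant and polylogarithmic entropy}\label{sub:first}
A pure profile with all depths zero is stable. Conversely, in a stable profile $a$ and $x$ are fixed, and each $z_i$ in the support maximizes $e_i(a,\cdot)$ among the hidden moves with the same value of $\psi_i(\cdot,x_{-i})$. So every pure profile in the support has all depths zero. The condition of Theorem~\ref{thm:gap} is therefore the condition of case (i). This proves (i) and the lower bound in (ii).

For $s=(a,z,x)$ and $0<\varepsilon\le1/2$, define a mixed profile $s[\varepsilon]$ as follows. Player $j$ plays $(a_j,z_j)$. Their audit is uniformly random with probability $\varepsilon$, and is $x_j$ otherwise. This profile has entropy $O(\varepsilon\log(1/\varepsilon))$, and its payoffs are within $m\varepsilon$ of $u(s)$.

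\begin{lmm}\label{lem:tremble}
If $\beta^t=s[\varepsilon]$, the depth $d_j(s)$ is finite and $\varepsilon^{d_j(s)}D_j^t\ge(2|S|)^m$, then~\eqref{eq:ic} holds for player $j$ in round $t$.
\end{lmm}
\begin{proof}
No deviation gains more than $1$, and $D_j^t\ge1$. Changing $a_j$ leads to an accusation with certainty. Any other deviation gains exactly $e_j(a,z_j')-e_j(a,z_j)$. If this is positive, some audit profile within distance $d_j(s)$ of $x_{-j}$ leads to an accusation. That profile has probability at least $(2|S|)^{-m}\varepsilon^{d_j(s)}$.
\end{proof}

For the upper bound in (ii), schedule the support of $\gamma$ by Lemma~\ref{lem:sched} over the first $T=n-k$ rounds. In the $\tau$-th of these rounds from the end, replace the scheduled $s$ by $s[\varepsilon]$, where $\varepsilon=\min(1/2,\kappa/\tau)$ and $\kappa\ge1$ is a constant. This costs $O(\log^2n)$ entropy and lowers total payoffs by $O(\log n)$. Lemma~\ref{lem:end} gives a final phase of length $k=O(\log n)$ such that, in that round,
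\[
D_j^t\ge\log n+\tau\bigl(u_j(\gamma)-\hat v_j\bigr).
\]
If $d_j(s)=0$ or $\varepsilon=1/2$, the first term satisfies Lemma~\ref{lem:tremble}. Otherwise $d_j(s)=1$ and $j\in J(\gamma)$, and the second term does once $\kappa$ is large. Lemma~\ref{lem:trigger} gives $H_G(n)=O(\log^2n)$.

\subsection{The program}
From now on assume case (iii).

\begin{lmm}\label{lem:lp}
All coordinates of admissible vectors are at most $2m+2$. The supremum $\nu(\xi)$ is attained, and equals $\nu_0+\nu_1\xi$ for small $\xi$, with $\nu_0\ge1$ and $\nu_1$ rational. If $\nu_0=1$ then $\nu_1=1$.
\end{lmm}
\begin{proof}
Suppose that $c$ is admissible and its largest coordinate is $c^*>2m+2$. Let $I$ be the smallest set that contains the indices of the largest coordinates, and contains $j$ whenever $c_j\ge c_i-1$ for some $i\in I$. Each $i\in I$ has $c_i\ge c^*-m+1>2$. So there is $\gamma^i\in\Gamma$ with $i\in J(\gamma^i)$ and $c_i\le f_{\gamma^i}(c)$.

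If $d_j(\gamma^i)\ge2$ for some $j$, then $c^*-m+1\le1+c^*/2$, which is false. If $d_j(\gamma^i)=1$, then $c_j\ge c_i-1$ and so $j\in I$. The average of the $\gamma^i$ over $i\in I$ therefore satisfies the condition in (ii), a contradiction.

Fixing which term attains each maximum in the definition of $\nu(\xi)$ gives finitely many linear programs. They have rational coefficients, and right-hand sides affine in $\xi$. They are bounded, and feasible at $c=(1,\dots,1)$. Their values are thus attained and are piecewise affine in $\xi$ with rational coefficients. The same holds for their maximum $\nu(\xi)$. Finally, if $\nu_0=1$, then every vertex has an infinite depth, so $\nu(\xi)=1+\xi$.
\end{proof}

\subsection{Polynomial entropy: the upper bound}
If $\nu_0=1$, the claim is $H_G(n)=O(n)$. So assume $\nu_0>1$. Let
\[
B=\bigl(n/(\log n)^{\nu_1}\bigr)^{1/\nu_0},\qquad H=B\log n,
\]
and define $\xi$ by $B^\xi=\log n$. We must show $H_G(n)=O(H)$. Note that $H=o(n)$ and $\xi\to0$, so $B^{\nu(\xi)}=n$.

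Take an optimal $\xi$-admissible $c$. Put $c_0=\nu(\xi)$, and choose $\gamma^0\in\Gamma$ with $f_{\gamma^0}(c)=c_0$. Let $I=\{i\in A:c_i>1+\xi\}$. For $i\in I$ choose $\gamma^i\in\Gamma$ with $i\in J(\gamma^i)$ and $c_i\le f_{\gamma^i}(c)$. All these distributions have finite depths, and
\begin{equation}\label{eq:adm}
(c_i-1)\,d_j(\gamma^i)\le c_j\qquad\text{for }i\in I\cup\{0\},\ j\in A.
\end{equation}

The first phase has one stage for each $b=2^{\lceil\log B\rceil},\dots,4,2,1$, in this order. Stage $b$ has one block for each $i\in I\cup\{0\}$. This block has $\lceil b^{c_i}\rceil$ rounds, scheduled from the support of $\gamma^i$ by Lemma~\ref{lem:sched}. Each of its profiles $s$ is replaced by $s[\varepsilon]$, where
\[
\varepsilon=\min\bigl(1/2,\ \kappa b^{1-c_i}\bigr)
\]
and $\kappa\ge1$ is a constant chosen below.

The values of $\varepsilon$ sum to at most $2\kappa b$ in a block, and to $O(\kappa B)$ overall. Also $\log(1/\varepsilon)=O(\log n)$. So the first phase has entropy $O(\kappa H)$. In any final segment of this phase, the random audits and the scheduling errors lower total payoffs by $O(\kappa B)$. Use Lemma~\ref{lem:end} to add a final phase of length $k=O(\kappa H)$ that covers this loss and leaves a surplus of $H$.

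Since each $\gamma^i$ lies in $\Pol$, we have $D_j^t\ge H$ for all $j$ and $t$. Moreover, throughout stage $b$,
\[
D_j^t\ge\delta\,b^{c_j}
\]
for a constant $\delta>0$ independent of $\kappa$ and $n$. For $j\in I$ and $b\ge2$, this comes from the block of $\gamma^j$ in stage $b/2$, since $j\in J(\gamma^j)$ and $c_j$ is bounded. In the other cases it follows from $b^{c_j}\le(2B)^{1+\xi}\le4H$.

We check Lemma~\ref{lem:tremble} for a profile $s$ in block $i$ of stage $b$. If $d_j(s)=0$ or $\varepsilon=1/2$, the bound $D_j^t\ge H$ is enough. Otherwise~\eqref{eq:adm} gives $\varepsilon^{d_j(s)}\ge\kappa b^{-c_j}$, and it is enough to take $\kappa\ge(2|S|)^m/\delta$.

The first phase has at least $B^{c_0}=n$ rounds. Condition~\eqref{eq:ic} does not involve earlier rounds, so we may keep only the last $n-k$ of them. Lemma~\ref{lem:trigger} gives an equilibrium of $G^n$ with entropy $O(H)$.

\subsection{Polynomial entropy: the lower bound}\label{sub:lower}
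Let $\sigma$ be an equilibrium of $G^n$ with entropy $H$. Put
\[
H'=6H+3m\log^3n,\qquad B=H'/\log H'.
\]
It suffices to prove the lower bound for $H'$. By Lemma~\ref{lem:lp} the claimed order is $O(n)$, so we may assume $H'\le n$. The letter $K$ denotes constants that depend only on $G$ and may change from line to line.

Define $\Phi_j(y)$ like $\Lambda_j(y)$, but as the maximum of $\E(I_j(Y)-H')^+$. Then $\Lambda_j\le H'+\Phi_j$. If $j$ follows $\alpha_j$, then $\Phi_j$ is a nonnegative supermartingale whatever the others do. For on-path $y$ put $\Phi(y)=\sum_j\Phi_j(y)$. By Lemma~\ref{lem:budget},
\begin{equation}\label{eq:tiny}
\Phi(\emptyset)\le2m\log n\cdot n^{-3m\log n}.
\end{equation}
Let $W_i(y)=V_i(y)-\tau\hat v_i$. Whenever $w_j(y)>0$ for all $j\ne i$, Lemma~\ref{lem:guar} gives
\begin{equation}\label{eq:floor}
W_i(y)\ge-m|S|H'-|S|\sum_{j\ne i}\Phi_j(y).
\end{equation}
For on-path $y$, let $N_s(y)$ be the expected number of remaining rounds in which $s$ is played, given $y$. Then
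\begin{equation}\label{eq:count}
W_i(y)=\sum_sN_s(y)\bigl(u_i(s)-\hat v_i\bigr).
\end{equation}
A \emph{cap} is a pair $C\in[H',n]^m$, $P\ge1$ such that $W_i(y)\le C_i+P\Phi(y)$ for all $i$ and all on-path $y$. The next lemma is the precise form of~\eqref{eq:heur}.

\begin{lmm}\label{lem:count}
If $(C,P)$ is a cap and $d=d_i(s)\ge1$, then for every on-path $y$,
\[
N_s(y)\le K\bigl(H'+BC_i^{1/d}\bigr)+KnP\Phi(y).
\]
\end{lmm}
\begin{proof}
Let $s=(a,z,x)$. Take a hidden move $z_i'$ that attains the depth $d$, let $\delta>0$ be its gain, and put $s_i'=(a_i,z_i',x_i)$. Let $\varepsilon=\varepsilon_0C_i^{-1/d}$, where $\varepsilon_0=\delta\,2^{-m-2}/(1+m|S|)$. We first show that at every on-path $y$ with $\tau\ge1$, the profile $\alpha=\alpha^y$ satisfies
\begin{equation}\label{eq:oneround}
\alpha(s)\le\frac{\ell(\alpha)}{h_2(\varepsilon)}+KP\Phi(y).
\end{equation}
If $\alpha(\varphi(s))\le1-\varepsilon$, this follows from Lemma~\ref{lem:ent}. So assume $\alpha(\varphi(s))>1-\varepsilon$ and $\alpha(s)>0$.

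Draw the others' actions from $\alpha_{-i}$. Let $y'$ and $y''$ be the next public histories when $i$ plays $s_i$ and $s_i'$ respectively. The others' public moves equal $a_{-i}$ with probability at least $1-\varepsilon$. So $s_i'$ gains at least $\delta-2\varepsilon\ge\delta/2$ in the current round.

For $y'\ne y''$, at least $d$ other players must use audits different from those in $x$. They do so independently, each with probability at most $\varepsilon$. Hence $y'\ne y''$ has probability at most $2^m\varepsilon_0/C_i$. If $d=\infty$, it has probability zero.

Since $s_i\in\supp\alpha_i$, the history $y'$ is on path and $Q_i(y,s_i)\ge Q_i(y,s_i')$. Apply the cap at $y'$ and~\eqref{eq:floor} at $y''$:
\[
\frac\delta2\le\E\bigl[W_i(y')-W_i(y'')\bigr]
\le\frac{2^m\varepsilon_0}{C_i}\bigl(C_i+m|S|H'\bigr)+P\,\E\Phi(y')+|S|\sum_{j\ne i}\E\Phi_j(y'').
\]
The first term on the right is at most $\delta/4$, because $H'\le C_i$. The supermartingale property gives $\E\Phi(y')\le\Phi(y)/\alpha_i(s_i)$ and $\sum_{j\ne i}\E\Phi_j(y'')\le\Phi(y)$. Therefore $\alpha(s)\le\alpha_i(s_i)\le KP\Phi(y)$, which proves~\eqref{eq:oneround}.

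Now sum~\eqref{eq:oneround} over the rounds after $y$ and take expectations. The expected sum of $\ell$ is at most $\sum_j\Lambda_j(y)\le mH'+\Phi(y)$. The expected sum of $\Phi$ is at most $n\Phi(y)$. Finally, $1/h_2(\varepsilon)$ is at most $KC_i^{1/d}/\log H'$ when $d$ is finite, and at most $K$ when $d=\infty$. In both cases it is at most $Kn$.
\end{proof}

For $\gamma\in\Gamma$, put $F_\gamma(C)=B\min_{j:\,d_j(\gamma)\ge1}C_j^{1/d_j(\gamma)}$. Let $F_i(C)$ be the maximum of $H'$ and the $F_\gamma(C)$ with $i\in J(\gamma)$. Let $F_0(C)$ be the maximum of $H'$ and all the $F_\gamma(C)$.

\begin{lmm}\label{lem:improve}
There is a constant $K_1\ge1$ such that, for every cap $(C,P)$, every $i$ and every on-path $y$,
\[
W_i(y)\le K_1F_i(C)+n^2P\Phi(y),\qquad n\le K_1F_0(C)+n^2P\Phi(\emptyset).
\]
\end{lmm}
\begin{proof}
Consider the cone of vectors $N\in\R^S_{\ge0}$ with $\sum_sN_s(u_i(s)-\hat v_i)\ge0$ for all $i$. It consists of the nonnegative combinations of $\Gamma$. By~\eqref{eq:floor}, \eqref{eq:count} and Lemma~\ref{lem:hoff}, there are $\mu_\gamma\ge0$ with
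\[
\Bigl\|N(y)-\sum_{\gamma\in\Gamma}\mu_\gamma\gamma\Bigr\|_1\le\Delta,\qquad\text{where }\Delta=K(H'+\Phi(y)).
\]
For each $s\in\supp\gamma$ we have $\mu_\gamma\gamma(s)\le N_s(y)+\Delta$. Take $j$ attaining the minimum in $F_\gamma(C)$, and $s\in\supp\gamma$ with $d_j(s)=d_j(\gamma)$. Since $\Gamma$ is finite, Lemma~\ref{lem:count} gives
\[
\mu_\gamma\le K\bigl(H'+F_\gamma(C)\bigr)+KnP\Phi(y).
\]
By~\eqref{eq:count}, $W_i(y)\le\Delta+\sum_{\gamma:\,i\in J(\gamma)}\mu_\gamma$. At $y=\emptyset$ we also have $n=\|N(\emptyset)\|_1\le\Delta+\sum_\gamma\mu_\gamma$. Both claims follow, because $Kn\le n^2$ for large $n$.
\end{proof}

Lemma~\ref{lem:improve} multiplies $P$ by $n^2$. We now find a value of $P$ at which this hardly changes the best cap. For integers $r\ge0$ define
\[
C_i^r=\max\Bigl(H',\ \max_{y\text{ on path}}\bigl(W_i(y)-n^{2r}\Phi(y)\bigr)\Bigr).
\]
Then $(C^r,n^{2r})$ is a cap, so $C_i^{r+1}\le K_1F_i(C^r)$. Each $C_i^r$ lies in $[1,n]$ and is nonincreasing in $r$. Hence some $r\le m\log n$ has $C_i^{r+1}\ge C_i^r/2$ for all $i$. For this $r$, \eqref{eq:tiny} gives $n^{2r+2}\Phi(\emptyset)\le n/2$. With $C=C^r$ we obtain
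\begin{equation}\label{eq:closed}
C_i\le2K_1F_i(C)\quad\text{for all }i,\qquad n\le2K_1F_0(C).
\end{equation}

Let $\bar B=2K_1B$, and define $\xi$ and $c$ by $\bar B^\xi=\log H'$ and $\bar B^{c_i}=C_i$. Since $H'\ge\log^3n$, we have $\xi\to0$ as $n\to\infty$. For large $n$ we also have $\bar B\le H'$, so $c_i\ge1$. Now $2K_1H'=\bar B^{1+\xi}$ and $2K_1F_\gamma(C)=\bar B^{f_\gamma(c)}$. So~\eqref{eq:closed} says that $c$ is $\xi$-admissible and that
\[
n\le\bar B^{\nu(\xi)}=\Bigl(\frac{2K_1H'}{\log H'}\Bigr)^{\nu_0}(\log H')^{\nu_1}.
\]
With $H'\le n$, this gives $\log H'=\Theta(\log n)$, and then $H'=\Omega\bigl(n^{1/\nu_0}(\log n)^{1-\nu_1/\nu_0}\bigr)$. The proof of Theorem~\ref{thm:audit} is complete.\qed

\subsection{Every rational exponent}
\begin{proof}[Proof of Theorem~\ref{thm:every}]
For $p=1$ take $G_\omega$ with $\omega=3$. For $p<1$, write $1/p-1=t_1/t$ with positive integers $t_1$ and $t$. We use its Engel expansion. While $t_j>0$, set $k_j=\lceil t/t_j\rceil$ and $t_{j+1}=k_jt_j-t$. Then $0\le t_{j+1}<t_j$, so $t_{r+1}=0$ for some $r$, and
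\begin{equation}\label{eq:engel}
t_j/t=(1+t_{j+1}/t)/k_j\qquad(1\le j\le r).
\end{equation}

The players are two gamblers $+$ and $-$, workers $1,\dots,r$, and $\max_jk_j$ inspectors. The gamblers show public coins $a_\pm\in\{-1,1\}$. Gambler $+$ also announces a number $l\in\{0,\dots,r\}$. Worker $j$ has a hidden move $z_j\in\{0,1\}$, and we set $z_0=0$. Each inspector audits or not. The move $z_j$ is revealed exactly when at least $k_j$ inspectors audit. Each inspector receives $a_+$, and the other payoffs are
\[
u_\pm=\pm2a_+a_-+z_l+\ind{\text{nobody audits}},\qquad
u_j=\ind{l=j}(1-z_j)+\ind{l=j+1}.
\]
This is an audit game. The minmax is $0$ for gamblers and workers, and $-1$ for inspectors. For each $j$, uniform coins with $l=j$, $z=0$ and no audits form a stage equilibrium. It pays $1$ to the gamblers and to worker $j$, and $0$ to the inspectors. So the game is rewardable.

The invisible minmax is $2$ for gamblers, $0$ for workers and $-1$ for inspectors. Since $u_++u_-\le4$, the set $\Pol$ consists of the distributions that have $\E[a_+a_-]=0$ and are supported on profiles with $l\ge1$, $z_l=1$ and no audit.

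Let $L$ be the set of announcements used by some $\gamma\in\Pol$. Then $d_j(\gamma)=k_j$ for $j\in L$, and all other depths vanish. Also $J(\gamma)=\{j-1:j\in L,\ j\ge2\}$. The largest $j\in L$ has positive depth and is not in $J(\gamma)$, so we are in case (iii) of Theorem~\ref{thm:audit}.

We have $f_\gamma(c)=1+\min_{j\in L}c_j/k_j$, and every singleton $L$ occurs at some vertex. So for small $\xi$, the upper constraints on the workers' coordinates are $c_r\le1+\xi$ and $c_{j-1}\le1+c_j/k_j$ for $2\le j\le r$. The objective is $\max_j(1+c_j/k_j)$. It is largest when all these constraints are tight, and then~\eqref{eq:engel} gives
\[
1+\frac{c_j}{k_j}=1+\frac{t_j}{t}+\frac{\xi}{k_j\cdots k_r}.
\]
The $t_j$ strictly decrease, so for small $\xi$ the maximum is at $j=1$. Hence $\nu_0=1/p$ and $\nu_1=1/(k_1\cdots k_r)$. Theorem~\ref{thm:audit} gives the result with $q=1-p/(k_1\cdots k_r)$.
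\end{proof}

\section{General case proof}\label{app:general}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Sufficient condition.} We apply Lemma~\ref{lem:trigger} to stable profiles. Let $\beta^t$ be stable, with box $R$. An action in $R_i$ gains nothing. An action outside $R_i$ leads to an accusation with certainty: otherwise the signal would meet $R$, and so equal $R$. Thus~\eqref{eq:ic} holds as soon as $D_i^t\ge1$ for $i\in A_1$ and $D_i^t\ge0$ for $i\in A_0$.

First take $T=1$, with $\rho$ from Lemma~\ref{lem:end} for $D=1$. For every stable $\alpha$ we get an equilibrium with payoffs $u(\alpha)+U(\rho)$. A player in $A_0$ averages exactly their minmax in every equilibrium. Hence $u_i(\alpha)=\tilde v_i$ for all $i\in A_0$ and all stable $\alpha$.

Now let $p\ge\hat v$ be a convex combination of the payoffs of $r$ stable profiles. Take $\rho$ from Lemma~\ref{lem:end} with $D=r+1$, and schedule the profiles over $T=n-k$ rounds by Lemma~\ref{lem:sched}. Then $D_i^t\ge1$ for $i\in A_1$. For $i\in A_0$, each scheduled round pays $\tilde v_i=p_i\ge\hat v_i$, so $D_i^t\ge0$. Only $r$ distinct profiles occur, so Lemma~\ref{lem:trigger} gives entropy $O(1)$.

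\medskip
\emph{Lower bound.} Suppose that the condition fails. The stable profiles form a compact set. We separate the convex hull of their payoffs from $\hat v+\R^m_{\ge0}$. This gives a probability vector $\lambda\in\R^m$ and $\eta\in(0,1/4]$ such that
\[
\lambda\cdot u(\alpha)\le\lambda\cdot\hat v-4\eta\qquad\text{for all stable }\alpha.
\]
If there is no stable profile, any $\lambda$ and $\eta$ will do.

Call $\alpha$ \emph{$\theta$-stable} if the players in $A_0$ best respond, and there is a box $R$ with $\alpha(R)\ge1-\theta$ such that no player $i$ gains more than $\theta$ from an action in $R_i$. A limit of $\theta$-stable profiles as $\theta\to0$ is stable. By compactness, there is $\theta\in(0,1/2]$ such that
\begin{equation}\label{eq:sep}
\lambda\cdot u(\alpha)\le\lambda\cdot\hat v-3\eta\qquad\text{for all $\theta$-stable }\alpha.
\end{equation}

Let $\sigma$ be an equilibrium of $G^n$ with entropy $H$. Call an on-path history $y$ with $\tau\ge1$ rounds left \emph{quiet} if $\alpha^y(R)\ge1-\theta/\tau$ for some box $R$. We claim that $\alpha^y$ is then $\theta$-stable. Replacing the action of $i$ by a fixed $s_i\in R_i$ changes the signal with probability at most $\theta/\tau$. It therefore changes the expected continuation value by at most $\theta$. By Lemma~\ref{lem:public}(b), its immediate gain is at most $\theta$. The players in $A_0$ best respond by Lemma~\ref{lem:public}(c). This proves the claim.

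Let $q_\tau$ be the probability that the history with $\tau$ rounds left is not quiet. Let $U(\tau)$ be the vector of expected payoffs over the last $\tau$ rounds. Lemma~\ref{lem:guar} and~\eqref{eq:lambda} bound it from below, and~\eqref{eq:sep} bounds it from above:
\[
\tau(\lambda\cdot\hat v-\eta)-\frac{|S|H}{\eta}\le\lambda\cdot U(\tau)\le\tau(\lambda\cdot\hat v-3\eta)+2\sum_{\tau'\le\tau}q_{\tau'}.
\]
With $\tau_0=\lceil|S|H/(2\eta^2)\rceil$, it follows that
\begin{equation}\label{eq:partial}
\sum_{\tau'\le\tau}q_{\tau'}\ge\eta\,(\tau-\tau_0)^+\qquad\text{for all }\tau\le n.
\end{equation}

If $y$ is not quiet, then $\ell(\alpha^y)\ge h_2(\theta/\tau)$ by Lemma~\ref{lem:ent}. The expected sum of $\ell$ over all rounds is $\sum_j\E I_j(Y)$, which is at most $H$ by Lemma~\ref{lem:budget}. The weights $h_2(\theta/\tau)$ decrease with $\tau$. So summation by parts and~\eqref{eq:partial} give
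\[
H\ge\sum_{\tau=1}^nq_\tau\,h_2(\theta/\tau)\ge\eta\sum_{\tau_0<\tau\le n}h_2(\theta/\tau)\ge\eta\theta\sum_{\tau_0<\tau\le n}\frac{\log\tau}{\tau}.
\]
If $\tau_0\le\sqrt n$, the last sum is $\Omega(\log^2n)$. If $\tau_0>\sqrt n$, then $H=\Omega(\sqrt n)$ by the definition of $\tau_0$. In both cases $H=\Omega(\log^2n)$.
\end{proof}

\end{document}
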